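# Causal Bandits without prior knowledge: the exact value of learned separating sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Causal Bandit, a set of variables that separates the interventions from the reward allows data to be shared between arms. If the causal graph is unknown, such sets must be learned, and the known worst-case results are largely negative. We determine exactly what can be gained on average. For discrete models and any family of candidate DAGs, we give one algorithm whose regret, averaged over the parameters of the true graph, is $(\rho+o(1))\log^2T$ with an explicit $\rho$, and we prove a matching lower bound. This holds simultaneously for every continuous prior density and every true graph satisfying a simple path condition. The constant combines the variance of information sharing estimators with the dimension penalty of Bayesian model selection, and it never exceeds the classical constant. With one $K$-valued intervention variable, the algorithm recovers at least a fraction $K/(K+4)$ of the benefit of knowing the graph. If the intervention targets are known and the reward is the only binary observed variable, it recovers all of it. We also find the exact trade-off with worst-case regret, and show that optimality can require polynomially many pulls of clearly bad arms.

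## 1 Introduction

A Causal Bandit (Lattimore et al., 2016) is a bandit problem whose arms are interventions on a causal system. Each pull reveals the reward $Y$ together with other variables. If a set $\mathbf S$ of these variables separates the intervention from $Y$, then every arm is informative about $\mathbb E[Y\mid\mathbf S]$, and less exploration is needed.

De Kroon, Belgrave and Mooij (2020) proposed to learn such separating sets from the bandit's own data, without knowing the graph or any distribution. They proved a variance bound for their information sharing estimator, but no regret bound. In simulations averaged over many causal models, they saw large gains when separating sets exist and small losses when none exists.

Later theory for separating sets has studied the worst case. Adapting to a possible separating set has an unavoidable cost (Bilodeau et al., 2022). If the distribution of $\mathbf S$ under each arm is unknown, even a known separating set does not improve the minimax rate (Liu et al., 2024).

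We determine what learning the structure is worth on average. Average regret is dominated by models in which the two best arms have a small gap $\Delta$. Classically, the agent must collect about $\log(T\Delta^2)$ nats of evidence against every model in which the second arm is better. Now suppose that the data fit a sparse graph. A denser graph can explain them only through a coincidence in its additional parameters. The improbability of that coincidence is itself evidence of order $\log T$, and it replaces a constant fraction of the exploration.

We obtain the following results.

- We find the optimal leading constant of the average regret with an unknown graph. One algorithm attains it for all regular graphs (Definition 1) and all continuous priors at once.
- We find this constant under every worst-case requirement $T^{\beta+o(1)}$, for $\frac12\le\beta\le1$. A fixed share of the gain survives even at the minimax exponent $\frac12$.
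- Searching for separating sets costs nothing to first order when there are none. When they exist, it recovers an explicit share of the benefit of knowing the graph, and sometimes all of it.
- Policies with a classical gap-dependent guarantee gain nothing. Policies that abandon clearly bad arms can be strictly suboptimal, because those arms are needed for causal discovery.

The results are asymptotic in $T$, and we make no claim of computational efficiency.

## 2 Preliminaries

### 2.1 Causal models and graph definitions

We observe endogenous variables $\mathbf V$. Each $X\in\mathbf V$ has a finite domain $D(X)=\{0,1,\dots\}$ with at least two values, and the reward $Y\in\mathbf V$ is binary. Interventions are encoded by context variables $\mathbf I$ (Mooij et al., 2020), each with a finite domain of size at least two. The arms are their joint values, $\mathcal A=D(\mathbf I)$, and $K=|\mathcal A|$. We assume throughout that $K\ge5$, or that there is a single context variable and $K\ge3$.

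An *environment* is any tuple $P=(P_e)_{e\in\mathcal A}$ of distributions on $D(\mathbf V)$. A *graph* $G$ is a DAG on $\mathbf V\cup\mathbf I$ with no edge into $\mathbf I$. A parameter $\theta$ of $G$ consists of one conditional probability table for each endogenous variable, and defines

$$P^\theta_e(\mathbf x)=\prod_{X\in\mathbf V}\theta_X\big(x_X\mid \mathbf x_{pa(X)\cap\mathbf V},\,e_{pa(X)\cap\mathbf I}\big).$$

Interventions are thus soft, with unknown effects. A set $\mathbf S$ is *separating* if it $d$-separates $\mathbf I$ from $Y$. A graph records all separating sets at once, including partial ones that separate only some context variables.

As coordinates of $\theta$ we use the table entries for nonzero values, indexed by a set $J_G$. The parameter space $\Theta_G\subseteq[0,1]^{J_G}$ is a product of simplices, and $\mathcal M_G=\{P^\theta:\theta\in\Theta_G\}$ is compact. For $E\subseteq\mathcal A$, let $J_G(E)$ be the coordinates in table rows used by some arm of $E$.

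We write $H\succeq G$ if $\mathcal M_H\supseteq\mathcal M_G$. A graph is *complete* if all pairs of nodes are adjacent, except for pairs of context variables. Its model contains every environment.

**Definition 1 (regular graph).** A graph is *regular* if every context variable $I$ has a directed path to $Y$, and no binary variable in $\mathbf V\setminus\{Y\}$ lies on all directed paths from $I$ to $Y$.

Suppose, for example, that there is one context variable and that $Y$ is the only binary endogenous variable. Then every graph in which the intervention can affect the reward is regular.

### 2.2 Causal Bandit problem

In each of $T$ trials, the agent picks an arm $e$ and observes an independent sample from $P_e$. Let $\mu_e=\mathbb E_e[Y]$ and $\Delta_e=\max_{e'}\mu_{e'}-\mu_e$, and let $N_e$ count the pulls of $e$. The regret and the average regret are

$$R_T(P)=\sum_e\Delta_e\,\mathbb E[N_e],\qquad R_T(G,\pi)=\int_{\Theta_G}R_T(P^\theta)\,\pi(\theta)\,d\theta,$$

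where $\pi$ is a continuous density on $\Theta_G$. The agent knows $T$ and a family $\mathcal H$ of candidate graphs, but neither $G$ nor $\pi$. Having no prior knowledge means that $\mathcal H$ contains all graphs. Limits are taken as $T\to\infty$ with everything else fixed.

**Definition 2 (reasonable policy).** Let $\beta\in[\frac12,1]$. A policy is *$\beta$-reasonable* if

$$\int_{\Theta_H}R_T(P^\lambda)\,d\lambda\le T^{o(1)}\quad\text{for every }H\in\mathcal H,\qquad\text{and}\qquad \sup_PR_T(P)\le T^{\beta+o(1)}.$$

The first condition excludes policies that simply guess the graph. The second ranges over all environments, including those generated with hidden confounders or cycles. It is vacuous for $\beta=1$.

### 2.3 Related Work

Lu et al. (2020) obtain regret $\tilde O(\sqrt{|D(\mathbf S)|T})$ when the parents $\mathbf S$ of $Y$ and their distribution under each arm are known. Bilodeau et al. (2022) show that the minimax rates with and without a separating set cannot both be attained. Liu et al. (2024) determine the trade-off between these two rates. For unknown graphs and perfect interventions, Shahverdikondori et al. (2025) show that identifying the parents of $Y$ can conflict with minimizing worst-case regret. These results concern worst-case rates, so they do not contradict ours.

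The closest result on average regret is due to Lai (1987), who found the optimal coefficient of $\log^2T$ for bandits without structure. Atsidakou et al. (2023) give finite-time upper bounds of this order. Elahi et al. (2026) give Bayes regret bounds of order $\sqrt T$ for a known causal graph. Hong et al. (2022) give $\tilde O(\sqrt T)$ bounds for mixture priors, and leave lower bounds open. We know of no earlier exact constant for a bandit with competing models of different dimensions.

We use several existing ideas. Integration over near-ties comes from Lai (1987). Alternatives that leave the best arm unchanged come from Graves and Lai (1997). The penalty of $\frac12\log n$ per parameter is that of Schwarz (1978). Our variance formula is the usual projection onto the scores of a Bayesian network (see Rotnitzky and Smucler, 2020). That clearly bad arms can be worth pulling is known for linear bandits (Lattimore and Szepesvári, 2017), where they help to estimate the gap. Here they help to select the model.

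## 3 Learned separating sets lead to improved regret

### 3.1 The optimal regret constant

Fix a regular graph $G\in\mathcal H$ and an ordered pair of distinct arms $(a,b)$. We think of $a$ as the best arm and $b$ as a close second. The constant has three ingredients.

**Ties.** Let $\Sigma_{ab}$ be the set of interior points of $\Theta_G$ at which $\mu_a=\mu_b>\mu_e$ for all other arms $e$, and $\nabla(\mu_a-\mu_b)\ne0$. Give it the measure

$$d\tau_{ab}=\frac{\pi\,dS}{\|\nabla(\mu_a-\mu_b)\|},$$

where $dS$ is surface measure. This is the prior density of a tie between the two best arms. We write $\int\cdot\,d\tau$ for $\sum_{(a,b)}\int_{\Sigma_{ab}}\cdot\,d\tau_{ab}$. The appendix shows that $\tau$ is finite.

**Variances.** For $H\succeq G$, let $\mathbf U_H$ be the set of variables with a context parent in $H$ on which $a$ and $b$ differ. At an interior point $\theta$, put $\sigma^2=\mathbb V_b[Y]$ and

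$$v_H=\sum_{X\in\mathbf U_H}\mathbb E_b\Big[\big(\mathbb E_b[Y\mid X,pa_H(X)]-\mathbb E_b[Y\mid pa_H(X)]\big)^2\Big].\tag{1}$$

This is the efficient variance for estimating $\mu_b$ when $H$ is trusted and data from $a$ are abundant. It uses all separating sets of $H$ simultaneously.

**Dimensions.** Let $k_H(E)=|J_H(E)|-|J_G(E)|$, and put

$$k_1=k_H(\{a\}),\qquad k_2=k_H(\{a,b\})-k_H(\{a\}),\qquad k_3=k_H(\mathcal A)-k_H(\{a,b\}).$$

These nonnegative integers count the additional parameters of $H$ that are revealed by $a$, then by $b$, and then by the other arms. Define

$$\ell_H(\gamma)=1-2\gamma-\tfrac12k_1-k_2\gamma-\tfrac12k_3\gamma.\tag{2}$$

Finally, let

$$c_\beta(\theta,\gamma)=2\max\Big\{\sigma^2(1-\beta-\gamma),\ \max_{H\in\mathcal H,\ H\succeq G}v_H\,\ell_H(\gamma)\Big\},\qquad \rho_\beta(G,\pi)=\int\!\!\int_0^{1/2}c_\beta(\theta,\gamma)\,d\gamma\,d\tau.\tag{3}$$

**Theorem 3.1.** *Let $\mathcal H$ be any nonempty family of graphs and let $\beta\in[\frac12,1]$.*

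*(a) For every $\beta$-reasonable policy, every regular $G\in\mathcal H$ and every continuous density $\pi$,*

$$\liminf_{T\to\infty}\frac{R_T(G,\pi)}{\log^2T}\ge\rho_\beta(G,\pi).$$

*(b) Algorithm 1 of Section 4 is $\beta$-reasonable, and its regret is $O(KT^\beta\log^{5/2}T)$ in every environment. For all $G$ and $\pi$ as in (a), it satisfies*

$$\lim_{T\to\infty}\frac{R_T(G,\pi)}{\log^2T}=\rho_\beta(G,\pi).$$

*Proof.* See Appendices A.3 and A.4. ∎

Only the true graph has to be regular. The other candidates are arbitrary.

To read the formula, let the gap be $\Delta=T^{-\gamma}$. Then $b$ is pulled about $c_\beta\log T/\Delta^2$ times. The term $1-2\gamma$ in (2) is the classical requirement $\log(T\Delta^2)$, in units of $\log T$. The remaining terms are Schwarz's penalty at the sample sizes $T$, $\Delta^{-2}$ and $\Delta^{-1}$. Up to subpolynomial factors, these are the numbers of pulls that the agent can afford on $a$, on $b$ and on each other arm. The first entry of the maximum in (3) is the cost of the worst-case guarantee.

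Theorem 3.1 also gives the Bayes risk. Suppose every graph in $\mathcal H$ is regular or has no directed path from $\mathbf I$ to $Y$. In the second case the regret is zero, and we set $\rho_1=0$. Give the graphs positive weights $p_G$ and positive continuous densities $\pi_G$. By (b), the Bayes-optimal policy is $1$-reasonable. Its risk is therefore $\big(\sum_Gp_G\,\rho_1(G,\pi_G)+o(1)\big)\log^2T$.

We compare $\rho_\beta$ with two benchmarks:

$$\rho_{\rm known}=\tfrac12\int v_G\,d\tau,\qquad \rho_{\rm naive}=\tfrac12\int\sigma^2\,d\tau.$$

The first is $\rho_1$ for an agent who knows the graph, that is, for $\mathcal H=\{G\}$. The second is Lai's formula for arms without structure.

### 3.2 A single separating set

Consider the graph $I\to S\to Y$. Here $S$ may stand for a tuple of variables. Following de Kroon et al. (2020), split the reward variance as $\sigma^2=v+w$, where

$$v=\mathbb V_b\big[\mathbb E[Y\mid S]\big],\qquad w=\mathbb E_b\big[\mathbb V[Y\mid S]\big].$$

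Information sharing can remove $w$ but not $v$. The next result says how much of $w$ can be removed when the separation itself must be learned.

**Corollary 3.2.** *Let $G$ be $I\to S\to Y$ with $K\ge3$ and $d=|D(S)|\ge3$, and let $\mathcal H$ contain all graphs. Then*

$$\rho_1(G,\pi)=\frac12\int\Big(v+w\cdot\frac{4w}{4w+Kd\,\sigma^2}\Big)d\tau.\tag{4}$$

*Proof.* See Appendix A.5. ∎

At most a fraction $4/(Kd+4)$ of $w$ remains. For $K=20$ and $d=4$, this is under five percent. The only two models that enter (4) are "$S$ separates" and "no restriction", and neither rules out confounders or cycles.

### 3.3 Arbitrary graphs

**Corollary 3.3.** *Let $G\in\mathcal H$ be regular.*

*(a) For every $\beta$, we have $\rho_{\rm known}\le\rho_\beta\le\rho_{\rm naive}$.*

*(b) Let $q=K/(K+4)$ if there is one context variable, and $q=1/3$ otherwise. Then*

$$\rho_{\rm naive}-\rho_1\ge q\,(\rho_{\rm naive}-\rho_{\rm known}),\qquad \rho_{\rm naive}-\rho_{1/2}\ge\tfrac q2\,(\rho_{\rm naive}-\rho_{\rm known}).$$

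*(c) Suppose all graphs in $\mathcal H$ have the same edges out of $\mathbf I$, and $Y$ is the only binary endogenous variable. Then $\rho_1=\rho_{\rm known}$.*

*Proof.* See Appendix A.5. ∎

In (c), the agent knows which variables each intervention targets, and may know nothing about the edges among $\mathbf V$. To first order it loses nothing. The best arm's own samples supply all the evidence needed against additional edges.

### 3.4 What an optimal policy must do

**Theorem 3.4.** *Let $G\in\mathcal H$ be regular and let $\pi$ be a continuous density.*

*(a) Suppose a policy satisfies $R_T(P)\le T^{o(1)}\sum_{e:\Delta_e>0}1/\Delta_e$ uniformly over all environments. Then $\liminf R_T(G,\pi)/\log^2T\ge\rho_{\rm naive}$.*

*(b) Suppose a $\beta$-reasonable policy satisfies, for every $\delta>0$,*

$$\sup\{\mathbb E_\theta[N_e]:\theta\in\Theta_G,\ e\in\mathcal A,\ \Delta_e(\theta)\ge\delta\}\le T^{o(1)}.$$

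*Then the lower bound of Theorem 3.1(a) holds with $k_3$ replaced by $0$ in (2).*

*Proof.* See Appendix A.3. ∎

By (a), any gain requires giving up the uniform gap-dependent guarantee of algorithms such as UCB. Their minimax rate can be kept, up to logarithmic factors.

In the setting of Corollary 3.2, the bound in (b) is (4) with $Kd$ replaced by $2d$. For positive $\pi$, this is strictly larger than $\rho_1$. An optimal policy must therefore, in some environments, pull an arm with a constant gap polynomially often. Such pulls test whether $S$ really separates.

## 4 An optimal Causal Bandit algorithm

Write $L=\log T$. Let $\Pi$ be the working prior that draws $H$ uniformly from $\mathcal H$ and then a parameter uniformly from $\Theta_H$. Define the difficulty of an environment by

$$g(P)=1+\sum_{e:\Delta_e>0}\min\{1/\Delta_e,\ T\Delta_e\},\qquad \bar g=\mathbb E_\Pi[g].$$

Let $\mathcal D$ be the data so far, with current counts $N_e$ and average rewards $\hat\mu_e$. Let $\mathrm{kl}$ be the Bernoulli divergence. We use an index of KL-UCB type (Garivier and Cappé, 2011):

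$$U_e=\max\{u\in[\hat\mu_e,1]:N_e\,\mathrm{kl}(\hat\mu_e,u)\le \zeta(N_e)\},\qquad \zeta(n)=\max\{0,\log(T^{1-\beta}/\sqrt n)\}.$$

Call arm $e$ *cheap* if both of the following hold:

$$N_e\,\mathbb E_\Pi[\Delta_e\mid\mathcal D]\le\mathbb E_\Pi[g\mid\mathcal D]/\bar g,\tag{C1}$$

$$N_e\big(\max_{e'}U_{e'}-\hat\mu_e\big)\le T^\beta L.\tag{C2}$$

As a fallback we use successive elimination (Even-Dar et al., 2006). In round $n$, it pulls each active arm once. It then drops the arms whose average is more than $2\sqrt{2L/n}$ below the best active average. It sees only the rewards of its own pulls.

> **Algorithm 1.** Input: $T$, $\beta$, $\mathcal H$.
>
> 1. Pull every arm $\lceil L^{3/2}\rceil$ times.
> 2. In each later trial, pull a cheap arm if there is one, breaking ties by a fixed rule. Otherwise make the next pull of successive elimination.

Condition (C1) has two uses. It permits exploitation of an arm that is almost certainly best. It also permits about $1/\Delta$ pulls of *every* arm once the data reveal a small gap $\Delta$, and these pulls perform causal discovery. Condition (C2) gives the worst-case guarantee. The algorithm never computes the quantities in (1)–(3).

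## 5 Conclusion

Separating sets learned from scratch reduce average regret, and formula (3) gives the exact amount. They do so at no first-order cost on models without structure. This is the pattern that de Kroon et al. (2020) observed in simulation, although we do not analyze their algorithms.

Our exact constant does not cover true graphs with a binary bottleneck or an irrelevant context variable. For those we prove only average regret $T^{o(1)}$ and the worst-case bound. Perfect interventions and candidate graphs with explicit latent variables also remain open.

## References

- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis and S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.
- D. Bath, M. Mustață and U. Walther. Singularities of square-free polynomials. Preprint, 2024.
- B. Bilodeau, L. Wang and D. M. Roy. Adaptively exploiting d-separators with causal bandits. *NeurIPS*, 2022.
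- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 2002.
- A. A. W. M. de Kroon, D. Belgrave and J. M. Mooij. Causal Bandits without prior knowledge using separating sets. arXiv:2009.07916, 2020.
- M. Q. Elahi, M. Kocaoglu and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.
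- T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh and C. Boutilier. Thompson sampling with a mixture prior. *AISTATS*, 2022.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.
- F. Lattimore, T. Lattimore and M. D. Reid. Causal bandits: learning good interventions via causal inference. *NeurIPS*, 2016.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- Z. Liu, I. Attias and D. M. Roy. Causal bandits: the Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. *ICML*, 2024.
- Y. Lu, A. Meisami, A. Tewari and Z. Yan. Regret analysis of bandit problems with causal background knowledge. *UAI*, 2020.
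- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- J. M. Mooij, S. Magliacane and T. Claassen. Joint causal inference from multiple contexts. *JMLR*, 2020.
- A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR*, 2020.
- G. Schwarz. Estimating the dimension of a model. *Ann. Statist.*, 1978.
- M. Shahverdikondori, J. Etesami and N. Kiyavash. Graph learning is suboptimal in causal bandits. arXiv:2510.16811, 2025.

# Appendix

## A Proof of theorems

Throughout, $L=\log T$, $R_T(\theta)=R_T(P^\theta)$, and $C$ denotes constants that do not depend on $T$.

### A.1 Nested models

The distribution $P_e^\lambda$ is a polynomial in the coordinates $J_H(e)$. Conversely, at an interior point, each of these coordinates is a conditional probability under $P^\lambda_e$. So near an interior point, $P_e^\lambda$ and the coordinates $J_H(e)$ are Lipschitz functions of each other.

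If $H\succeq G$, there is therefore a smooth map $\iota$ from the interior of $\Theta_G$ to that of $\Theta_H$ with $P^{\iota(\theta)}=P^\theta$. For every $E$, the coordinates $J_H(E)$ of $\iota(\theta)$ and the coordinates $J_G(E)$ of $\theta$ are smooth functions of each other.

Let $\mathcal T_H$ be the space of vectors supported on $J_H(b)\setminus J_H(a)$. For $h\in\mathcal T_H$, let $F(h)=\mathbb E_b[(\partial_h\log P_b)^2]$ be the Fisher information.

**Lemma A.1.** *Let $H\succeq G$. The following hold at every interior point.*

1. *$k_H(E)$ is nonnegative and nondecreasing in $E$.*
2. *$(\partial_h\mu_b)^2\le v_HF(h)$ for all $h\in\mathcal T_H$. If $v_H>0$, equality holds for some $h$ with $\partial_h\mu_b=1$.*
3. *$v_G\le v_H\le\sigma^2$. Moreover, $v_H=v_G$ if $k_2=0$, and $v_H=\sigma^2$ if $H$ is complete.*

*Proof.* Let $E\subseteq E'$. The differential of $\iota$, restricted to the coordinates used by $E'$, is injective. It maps vectors that vanish on $J_G(E)$ to vectors that vanish on $J_H(E)$. Hence $|J_G(E')\setminus J_G(E)|\le|J_H(E')\setminus J_H(E)|$. Since $k_H(\emptyset)=0$, this proves part 1.

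As $h$ ranges over $\mathcal T_H$, the score $s=\partial_h\log P_b$ ranges over all sums $\sum_{X\in\mathbf U_H}s_X(X,pa(X))$ with $\mathbb E_b[s_X\mid pa(X)]=0$. Terms for different $X$ are orthogonal by the Markov property. The projection of $Y$ on this space is

$$\sum_{X\in\mathbf U_H}\big(\mathbb E_b[Y\mid X,pa(X)]-\mathbb E_b[Y\mid pa(X)]\big),$$

with squared norm $v_H$. Since $\partial_h\mu_b=\mathbb E_b[Ys]$, Cauchy–Schwarz gives part 2.

Taking $E=\{a\}$ and $E'=\{a,b\}$ above shows that the score space of $G$ is contained in that of $H$, with equality if $k_2=0$. For a complete graph, it consists of all centered functions. This proves part 3. ∎

### A.2 The geometry of ties

Each $\mu_e$ is a polynomial of total degree at most one in each table. In particular it is *multi-affine*, meaning affine in each coordinate. Put $f_{ab}=\mu_a-\mu_b$.

**Lemma A.2.** *Let $G$ be regular.*

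1. *Each $f_{ab}$ is irreducible. Different unordered pairs give polynomials that are not proportional.*
2. *If $H\not\succeq G$, some polynomial not divisible by $f_{ab}$ vanishes at every $\theta$ with $P^\theta\in\mathcal M_H$.*

*Proof of part 1.* Let each variable output 1 if all its endogenous parents equal 1 and its context parents agree with $a$, and 0 otherwise. Every context variable is an ancestor of $Y$, so these tables give $\mu_e=\mathbf 1\{e=a\}$. Thus the $\mu_e$ are linearly independent, which proves the second assertion.

Now write $f=f_{ab}=f_1f_2$. Since degrees add, no table occurs in both factors. The polynomial $f$ vanishes on the linear space where the rows used by $a$ equal the corresponding rows used by $b$. So one factor, say $f_1$, vanishes on that space. Let $\mathbf F_2$ be the variables whose tables occur in $f_2$, and let $\mathbf F_1=\mathbf V\setminus\mathbf F_2$. Then $f_1=0$ whenever the tables of $\mathbf F_1$ do not distinguish $a$ from $b$. We show that $f_2$ is constant.

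Call a directed path from $\mathbf U_G$ to $Y$ a *route*, allowing paths of length zero. By regularity, routes exist, and no binary variable other than $Y$ lies on all of them.

Given a route, let its first node output 1 under $a$ and 0 under $b$, and let each later node copy this bit. Then $f=1$, whatever the other tables are. This has two consequences. First, every route starts in $\mathbf F_1$, since otherwise we could also arrange $f_1=0$. Second, if some route lies inside $\mathbf F_1$, then $f_2$ is constant.

Suppose that no route lies inside $\mathbf F_1$. Let $\mathbf F_0$ be the set of nodes reachable from $\mathbf U_G\cap\mathbf F_1$ by directed paths inside $\mathbf F_1$. Then $Y\notin\mathbf F_0$. Call the last node of a route in $\mathbf F_0$ its *exit*. The node after the exit lies in $\mathbf F_2$.

By regularity, the routes cannot all have the same binary exit. So there are two distinct pairs $(Z_1,x_1)$ and $(Z_2,x_2)$, each consisting of an exit and one of its nonzero values. Number them so that $Z_2$ is not a proper ancestor of $Z_1$. Let $Z_j'\in\mathbf F_2$ follow $Z_j$ on a route with exit $Z_j$. For $i,j\in\{1,2\}$, choose deterministic tables as follows.

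- Inside $\mathbf F_0$, transmit the arm along a path from $\mathbf U_G$ to $Z_i$. Under $a$ this gives $Z_i=x_i$, and under $b$ all nodes of the path are 0. Nodes of $\mathbf F_0$ off the path are always 0.
- Outside $\mathbf F_0$, a node outputs 1 if one of its endogenous parents outside $\mathbf F_0$ is nonzero. The node $Z'_j$ also outputs 1 if $Z_j=x_j$. All other outputs are 0.

Under $b$ we get $Y=0$. Under $a$ we get $Y=1$ exactly when $Z_j=x_j$. The resulting values $f(i,j)$ therefore satisfy $f(1,1)=f(2,2)=1$ and $f(1,2)=0$, so they form a matrix of rank two. But $f_1$ depends only on $i$, and $f_2$ only on $j$. This is a contradiction.

*Proof of part 2.* Fix a topological order of $H$, and let $\mathbf p,\mathbf p'$ denote values of the endogenous predecessors of a variable $X$. Consider the polynomials

$$P_e^\theta(X=x,\mathbf p)\,P_{e'}^\theta(\mathbf p')-P_{e'}^\theta(X=x,\mathbf p')\,P_e^\theta(\mathbf p),$$

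for all $X$ and $x$ and all $(\mathbf p,e),(\mathbf p',e')$ that agree on $pa_H(X)$. They vanish if $P^\theta\in\mathcal M_H$. For interior $\theta$ the converse holds too. Each has degree at most two in the table of $Y$.

Suppose $f_{ab}$ divides all of them. Relabeling the values of the context variables permutes the coordinates of $\theta$ and preserves this family of polynomials. So $f_{a'b'}$ divides all of them for every pair $\{a',b'\}$ in the orbit of $\{a,b\}$.

The orbit has at least three members. Indeed, its pairs cover all $K$ arms, and for a single context variable it contains all pairs. By part 1, we obtain three non-proportional irreducible divisors. Each has degree one in the table of $Y$, because it vanishes when that table is zero. Hence all polynomials in the family are zero. By continuity $\mathcal M_G\subseteq\mathcal M_H$, a contradiction. ∎

For reals $p,q$, not both zero, we have

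$$\mathrm{Leb}\{z\in[0,1]:|pz+q|\le x\}\le5x/\|(p,q)\|.\tag{5}$$

If $|q|\le2|p|$, this follows from the bound $2x/|p|$. Otherwise it follows from $|pz+q|\ge|q|/2$. Integrating (5) gives

$$\int_0^1|pz+q|^{-r}dz\le C_r\|(p,q)\|^{-r}\qquad(0<r<1).\tag{6}$$

The second part of the next lemma is related to the theorem of Bath et al. (2024) that irreducible square-free polynomials have rational singularities. We give a direct proof of what we need.

**Lemma A.3.**

1. *If $f\ne0$ is multi-affine, then $|f|^{-r}$ is integrable on the unit cube for every $0<r<1$.*
2. *If $\mathbf f$ is a nonzero vector of multi-affine polynomials with no nonconstant common factor, then $\|\mathbf f\|^{-r}$ is integrable on the unit cube for some $r>1$.*

*Proof.* Both parts use induction on the number of variables and are trivial for constants. For part 1, write $f=zp+q$ with $p\neq0$, apply (6), and use the induction hypothesis for $p$.

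For part 2, write $\mathbf f=z\mathbf p+\mathbf q$ with $\mathbf p\ne0$. Suppose all $2\times2$ minors of the matrix $(\mathbf p,\mathbf q)$ vanish identically. Then $\mathbf p=p_0\mathbf w$ and $\mathbf q=q_0\mathbf w$ for polynomials $p_0,q_0$ and a vector $\mathbf w$ without common factor. This makes $zp_0+q_0$ a common factor of $\mathbf f$, which is impossible. So some minor $m$ is a nonzero polynomial.

Let $s_1\ge s_2$ be the singular values of $(\mathbf p,\mathbf q)$, and let $(\omega_1,\omega_2)$ be a top right singular vector of unit length. Then

$$\|\mathbf f\|\ge\max\{s_1|\omega_1z+\omega_2|,\ s_2\}.$$

On the cube, $s_1\le C$ and $s_2\ge|m|/s_1\ge|m|/C$. So for $0<\varepsilon<1$, (6) gives

$$\int_0^1\|\mathbf f\|^{-1-\varepsilon}dz\le s_2^{-2\varepsilon}\int_0^1\big(s_1|\omega_1z+\omega_2|\big)^{-1+\varepsilon}dz\le C\,s_1^{-1}|m|^{-2\varepsilon}.$$

The entries of $\mathbf p$ and $\mathbf q$ together have no common factor. By induction, $s_1^{-1}$ has an integrable power greater than one. Sufficiently small negative powers of $|m|$ are integrable, because $\{|m|\le x\}$ has volume $O(x^{1/\deg m})$ for nonconstant $m$ (Carbery and Wright, 2001). For small $\varepsilon$, Hölder's inequality completes the induction. ∎

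Since $\min\{1/\Delta,T\Delta\}\le T^\varepsilon\Delta^{-1+2\varepsilon}$, part 1 gives, for every family $\mathcal H$,

$$1\le\bar g\le T^{o(1)}.\tag{7}$$

**Coordinates near a tie.** Fix a regular $G$ and $f=f_{ab}$. Write $\theta=(z,u)$, where $z$ is a coordinate on which $f$ depends, so that $f=zA(u)+B(u)$. The polynomials $A$ and $B$ are coprime by Lemma A.2. Hence $\omega(u)=1/\|(A(u),B(u))\|$ is integrable by Lemma A.3. For $A(u)\ne0$, define

$$\theta_0(u)=\big(-B/A,\ u\big),\qquad\theta_T(u,\gamma)=\big((T^{-\gamma}-B)/A,\ u\big).$$

Then $f(\theta_T)=T^{-\gamma}$ and $\theta_T\to\theta_0$. In these coordinates,

$$\frac{d\theta}{f}=L\,\frac{du\,d\gamma}{|A(u)|},\qquad d\tau_{ab}=\frac{\pi(\theta_0(u))}{|A(u)|}\,du.\tag{8}$$

The part of $\Sigma_{ab}$ where $A=B=0$ has no surface measure, since $A$ and $B$ are coprime. If $\theta_0(u)\in\Theta_G$, then $|B|\le|A|$ and so $1/|A|\le\sqrt2\,\omega$. Thus $\tau_{ab}$ is finite.

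If a polynomial $q$ is not divisible by $f$, then $q(\theta_0(u))\ne0$ for almost every $u$. Indeed, division in $z$ gives $A^nq=fq'+r(u)$ for some $n$, and $r\ne0$ because $f$ is prime. We apply this to the facet equations of $\Theta_G$, which $f$ does not divide because $f$ vanishes at the uniform tables. We also apply it to the $f_{ae}$ with $e\neq a,b$, and to the polynomials of Lemma A.2(2). For almost every $u$, it follows that one of these cases holds:

- **(T1)** $\theta_0(u)\notin\Theta_G$, or some arm is strictly better than $a$ at $\theta_0(u)$.
- **(T2)** $\theta_0(u)\in\Sigma_{ab}$, and $P^{\theta_0(u)}\in\mathcal M_H$ only for $H\succeq G$.

### A.3 Proof of Theorem 3.1(a) and Theorem 3.4

**Lemma A.4.** *Consider a $\beta$-reasonable policy. Let $\theta_0\in\Sigma_{ab}$, $\gamma_0\in(0,\frac12)$ and $0<\nu<c_\beta(\theta_0,\gamma_0)$. There are a neighborhood $\mathcal N$ of $\theta_0$ and a number $\delta>0$ such that the set*

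$$\{\theta\in\mathcal N:\ T^{-\gamma_0-\delta}\le f\le T^{-\gamma_0+\delta},\ R_T(\theta)\le\nu L/f\}$$

*has measure tending to zero under $d\theta/f$.*

*Proof.* First suppose that $\nu<2v_H\ell_H(\gamma_0)$ for some $H\in\mathcal H$ with $H\succeq G$. Here $v_H$ is evaluated at $\theta_0$. Choose $\varepsilon>0$ such that

$$m:=(1+4\varepsilon)^2\frac{\nu}{2v_H}<\ell_H(\gamma_0).$$

Choose $\delta$ such that $[\gamma_0-\delta,\gamma_0+\delta]\subset(0,\frac12)$ and $\ell_H>m$ on this interval. By Lemma A.1, there is $h\in\mathcal T_H$ with $\partial_h\mu_b=1+3\varepsilon$ and $F(h)=(1+3\varepsilon)^2/v_H$ at $\iota(\theta_0)$.

For $x=T^{-\gamma}$ with $|\gamma-\gamma_0|\le\delta$, put

$$\mathcal U=\{\theta\in\mathcal N:\ x\le f\le(1+\varepsilon)x,\ R_T(\theta)\le\nu L/f\}.$$

The set in the lemma is covered by $O(L)$ such shells. It suffices to show that $\mathrm{Leb}(\mathcal U)/x\le T^{-\eta}$ for a fixed $\eta>0$. All estimates below are uniform in $\gamma$.

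*A box of alternatives.* Let $\mathcal B_H$ be the box centered at zero with half-widths

$$T^{-1/2}\ \text{ on }J_H(a),\qquad x/L\ \text{ on }J_H(b)\setminus J_H(a),\qquad\sqrt{x/L}\ \text{ elsewhere}.$$

For large $T$, these three numbers are increasing. Define $\mathcal B_G$ in the same way. For $\theta\in\mathcal U$ and $\xi\in\mathcal B_H$, let $\lambda=\iota(\theta)+xh+\xi$.

If $\mathcal N$ is small and $T$ is large, then $\lambda$ is interior. Taylor expansion shows that $\mu_b(\lambda)-\mu_a(\lambda)\ge\varepsilon x$, and that

$$\mathrm{KL}(P_e^\theta\|P_e^\lambda)\le\begin{cases}C/T&e=a,\\ (1+4\varepsilon)^2x^2/(2v_H)&e=b,\\ Cx/L&\text{otherwise.}\end{cases}$$

On $\mathcal N$, the gaps of the arms other than $a,b$ are bounded below. The regret bound that defines $\mathcal U$ therefore gives $\mathbb E_\theta N_b\le\nu L/x^2$, and $\mathbb E_\theta N_e\le CL/x$ for $e\ne a,b$. By the chain rule, the laws of the whole history satisfy

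$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\lambda)=\sum_e\mathbb E_\theta[N_e]\,\mathrm{KL}(P^\theta_e\|P^\lambda_e)\le mL+C.$$

Let $\mathcal F=\{N_a\ge T/2\}$. Markov's inequality gives $\mathbb P_\theta(\mathcal F)\ge1-CL/(Tx^2)=1-o(1)$. Data processing, as in Garivier et al. (2019), gives

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\lambda)\ge\mathbb P_\theta(\mathcal F)\log\frac1{\mathbb P_\lambda(\mathcal F)}-\log2.$$

Thus $\mathbb P_\lambda(\mathcal F)\ge T^{-m-o(1)}$, and

$$R_T(\lambda)\ge x\,T^{1-m-o(1)}.\tag{9}$$

*Counting the alternatives.* Suppose $\theta,\theta'\in\mathcal U$ produce the same $\lambda$. Then $\iota(\theta)-\iota(\theta')\in2\mathcal B_H$. By Appendix A.1, applied to $\{a\}$, $\{a,b\}$ and $\mathcal A$, this implies $\theta-\theta'\in C\mathcal B_G$. So each $\lambda$ arises from a set of $\theta$ of volume at most $C\,\mathrm{Leb}(\mathcal B_G)$. Integrating (9) over $\theta$ and $\xi$, we obtain

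$$\mathrm{Leb}(\mathcal U)\,\mathrm{Leb}(\mathcal B_H)\,x\,T^{1-m-o(1)}\le C\,\mathrm{Leb}(\mathcal B_G)\int_{\Theta_H}R_T(\lambda)\,d\lambda\le T^{o(1)}\,\mathrm{Leb}(\mathcal B_G).$$

The ratio $\mathrm{Leb}(\mathcal B_G)/\mathrm{Leb}(\mathcal B_H)$ is $T^{k_1/2+k_2\gamma+k_3\gamma/2+o(1)}$. Hence $\mathrm{Leb}(\mathcal U)/x\le T^{m-\ell_H(\gamma)+o(1)}$, as required.

*The worst-case constraint.* In the remaining case, $\nu<2\sigma^2(1-\beta-\gamma_0)$. Take for $H$ a complete graph, which need not belong to $\mathcal H$. Then $v_H=\sigma^2$. Choose $\varepsilon$ and $\delta$ such that $m<1-\beta-\gamma$ throughout the interval. For large $T$, (9) contradicts the worst-case bound, so $\mathcal U$ is empty. ∎

*Proof of Theorem 3.1(a).* Let $\mathcal K$ be a compact subset of the open set

$$\{(u,\gamma):A(u)\ne0,\ \theta_0(u)\in\Sigma_{ab},\ 0<\gamma<\tfrac12\}.$$

On $\mathcal K$, the convergence $\theta_T\to\theta_0$ is uniform. So for large $T$, arm $a$ is strictly best and $b$ is strictly second at $\theta_T$.

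The function $c_\beta$ is continuous. Given $\varepsilon>0$, cover $\mathcal K$ by finitely many small neighborhoods and apply Lemma A.4 with $\nu=c_\beta-\varepsilon$ wherever this is positive. Outside a subset of $\mathcal K$ of vanishing measure, we get

$$f(\theta_T)\,R_T(\theta_T)/L\ge c_\beta(\theta_0(u),\gamma)-2\varepsilon.$$

By (8), the region where $a$ is best and $b$ is second contributes at least

$$L^2\Big(\int_{\mathcal K}\big(c_\beta(\theta_0(u),\gamma)-2\varepsilon\big)\frac{\pi(\theta_0(u))}{|A(u)|}\,du\,d\gamma-o(1)\Big)$$

to $R_T(G,\pi)$. These regions are disjoint for different ordered pairs. Sum over the pairs, let $\varepsilon\to0$, and let $\mathcal K$ exhaust the open set. ∎

*Proof of Theorem 3.4.* Only Lemma A.4 changes.

For (a), let $\nu<2\sigma^2(1-2\gamma_0)$ and take $H$ complete. We can arrange $m<1-2\gamma$ throughout the interval. The assumed guarantee gives $R_T(\lambda)\le T^{o(1)}/x$, which contradicts (9) unless $\mathcal U$ is empty. Integrating $2\sigma^2(1-2\gamma)$ gives $\rho_{\rm naive}$.

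For (b), the arms other than $a,b$ satisfy $\mathbb E_\theta N_e\le n_T$ on $\mathcal N$, for some $n_T=T^{o(1)}$ tending to infinity. Replace the third half-width $\sqrt{x/L}$ by $n_T^{-1/2}$. The bound $mL+C$ on the divergence still holds, and the factor $T^{k_3\gamma/2}$ disappears from the volume ratio. ∎

### A.4 Proof of Theorem 3.1(b)

**Step 1: the three kinds of pulls.** The initial pulls cost at most $K\lceil L^{3/2}\rceil$.

Let $e_t$ be the arm pulled in trial $t$, and let $N_{e_t}$ be its count before that trial. Both are functions of the past data. By (C1) and the tower property,

$$\mathbb E_\Pi\sum_{t\ \rm cheap}\Delta_{e_t}\le\mathbb E_\Pi\Big[\frac g{\bar g}\sum_{t\ \rm cheap}\frac1{N_{e_t}}\Big]\le K(1+L).$$

A bounded density on any $\Theta_H$ with $H\in\mathcal H$ is dominated by a multiple of $\Pi$. Under every such density, cheap pulls therefore cost $O(L)$ on average.

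Let $M_e$ count the pulls of $e$ made by successive elimination. By Hoeffding's inequality, with probability at least $1-2KT^{-3}$, all its averages of $n$ rewards are within $\sqrt{2L/n}$ of their means. Call this event $\mathcal E_0$. On $\mathcal E_0$, optimal arms are never dropped, and $M_e\le32L/\Delta_e^2+1$. Hence, for large $T$ and every suboptimal arm,

$$\Delta_e\,\mathbb E[M_e]\le\min\{34L/\Delta_e,\ T\Delta_e\}.\tag{10}$$

By (7), the average regret is $T^{o(1)}$ on every $H\in\mathcal H$.

**Step 2: the worst case.** By (10), elimination costs $O(K\sqrt{TL})$. To bound the cost of cheap pulls, let $*$ be an optimal arm, and let $U_{*,n}$ be its index after $n$ samples. Put $Z=\max_{n\le T}(\mu_*-U_{*,n})_+$.

Work on the event that, for every arm and every $n\le T$, the average of its first $n$ rewards is within $\sqrt{2L/n}$ of the mean. The complement has probability at most $2KT^{-3}$. At the last cheap pull of arm $e$, condition (C2) gives

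$$N_e\Delta_e=N_e(\mu_*-U_*)+N_e(U_*-\hat\mu_e)+N_e(\hat\mu_e-\mu_e)\le TZ+T^\beta L+\sqrt{2TL}.$$

Split $\{1,\dots,T\}$ into $O(L^2)$ intervals $[n_0,n_1]$ with $n_1\le(1+1/L)n_0$. Suppose $U_{*,n}<\mu_*$ for some $n$ in such an interval. Then $\hat\mu_{*,n}<\mu_*$ and $\mathrm{kl}(\hat\mu_{*,n},\mu_*)\ge\zeta(n_1)/n_1$. By the maximal Chernoff inequality and $\zeta\le L$, this has probability at most

$$\exp(-n_0\zeta(n_1)/n_1)\le3\sqrt{n_1}\,T^{\beta-1}.$$

On that interval, $\mu_*-U_{*,n}\le\sqrt{2L/n_0}$. Summing over intervals, the expectation of $Z$ on our event is $O(T^{\beta-1}L^{5/2})$. The regret is thus $O(KT^\beta L^{5/2})$, and the algorithm is $\beta$-reasonable.

**Step 3: elimination stops in time.**

**Lemma A.5.** *Let $\theta_0$ satisfy (T2) and let $\gamma\in(0,\frac12)$. Let $\theta_T\to\theta_0$ in $\Theta_G$, with $f(\theta_T)=\Delta:=T^{-\gamma}$. Then*

$$\limsup_{T\to\infty}\Delta^2\,\mathbb E_{\theta_T}[M_b]/L\le c_\beta(\theta_0,\gamma).$$

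*Proof.* Write $P=P^{\theta_T}$, and fix $\nu>c_\beta(\theta_0,\gamma)\ge0$. Let $\hat P_{e,n}$ be the empirical distribution of the first $n$ samples of arm $e$. Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the event

$$\|\hat P_{e,n}-P_e\|_1\le L^{1/4}n^{-1/2}\qquad\text{for all }e\text{ and all }n\le T.$$

Hoeffding's maximal inequality on dyadic blocks shows that this event fails with probability $O(L\exp(-\sqrt L/C))=o(1)$.

We show that $M_b\le\nu L/\Delta^2+1$ on $\mathcal E$ for large $T$. This suffices, because $M_b\le33L/\Delta^2$ on $\mathcal E_0$ and $T\,\mathbb P(\mathcal E_0^c)\to0$.

If the claim fails, there is a trial in which **no arm is cheap** and

$$N_a,N_b\ge\nu L/\Delta^2,\qquad N_e\ge L^{3/2}\ \text{ for all }e.$$

We will show that $a$ is cheap in this trial, which is a contradiction. All estimates are uniform over such histories. Note that $\hat P_a$ and $\hat P_b$ are within $o(\Delta)$ of $P_a$ and $P_b$. In particular, $\hat\mu_a-\hat\mu_b=(1+o(1))\Delta$.

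*(i) Posterior volumes.* The posterior is proportional to $\exp(-\Lambda)\,d\Pi$, where

$$\Lambda(Q)=\sum_eN_e\,\mathrm{KL}(\hat P_e\|Q_e).$$

For $j\in J_H$, let $n_j=\max\{N_e:j\in J_H(e)\}$, and put $W_H=\prod_{j\in J_H}n_j^{-1/2}$. For $H\succeq G$,

$$\log\frac{W_G}{W_H}=\frac12\int_1^\infty k_H(\{e:N_e\ge r\})\,\frac{dr}r.\tag{11}$$

By Lemma A.1, this is nonnegative and nondecreasing in each count.

Consider the box $|\theta_j-\theta_{T,j}|\le n_j^{-1/2}$ in $\Theta_G$. On it, $\|P_e^\theta-P_e\|_1\le CN_e^{-1/2}$ for every $e$. Hence $\Lambda\le C\sqrt L$. Also $\Delta_b\in[\Delta/2,2\Delta]$, so $g\ge1/(2\Delta)$. Therefore

$$\int g\exp(-\Lambda)\,d\Pi\ge T^{-o(1)}\,W_G/\Delta.\tag{12}$$

Let $\mathcal R=\{\Lambda\le(|J_G|+2)L\}$. Outside $\mathcal R$, we have $\exp(-\Lambda)\le T^{-2}W_G$. On $\mathcal R$, Pinsker's inequality gives

$$\|Q_e-P_e\|_1\le C\sqrt{L/N_e}=o(1)\qquad\text{for all }e.\tag{13}$$

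The models are compact. By (T2), for large $T$ the set $\mathcal R$ therefore meets $\mathcal M_H$ only if $H\succeq G$. For such $H$, (13) confines coordinate $j$ to within $C\sqrt{L/n_j}$ of $\iota(\theta_T)_j$. So

$$\mathrm{Leb}\{\lambda\in\Theta_H:P^\lambda\in\mathcal R\}\le T^{o(1)}W_H.\tag{14}$$

*(ii) Every arm has been pulled often.* By (11) and (14), $\int\exp(-\Lambda)\,d\Pi\le T^{o(1)}W_G$. Together with (7) and (12), this gives

$$\mathbb E_\Pi[g\mid\mathcal D]/\bar g\ge T^{\gamma-o(1)}.$$

An arm whose count is below both this number and $\sqrt T$ is cheap. Since no arm is cheap,

$$N_e\ge T^{\gamma-o(1)}\qquad\text{for all }e.\tag{15}$$

*(iii) Arm $a$ satisfies (C1).* By (7) and (12), it suffices to find a fixed $\eta>0$ such that

$$N_a\int\Delta_a\exp(-\Lambda)\,d\Pi\le T^{-\eta}W_G/\Delta.$$

The complement of $\mathcal R$ contributes at most $T^{-1}W_G$. On $\mathcal R$, (13) shows that only $b$ can be better than $a$, and that $\Delta_a\le C\Delta$. Let $\Lambda_H$ be the infimum of $\Lambda$ over those $Q\in\mathcal R\cap\mathcal M_H$ with $\mu_b(Q)>\mu_a(Q)$. By (14), it is enough to show that for each $H\in\mathcal H$ with $H\succeq G$,

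$$N_a\Delta^2\exp(-\Lambda_H)\,W_H/W_G\le T^{-\eta'}\quad\text{for a fixed }\eta'>0.\tag{16}$$

First suppose $N_a\le L^2/\Delta^2$. Any such $Q$ has $|\mu_e(Q)-\hat\mu_e|\ge\Delta/3$ for $e=a$ or $e=b$. Pinsker's inequality gives $\Lambda_H\ge2\nu L/9$. Since $W_H\le W_G$, (16) follows.

Now suppose $N_a=T^s>L^2/\Delta^2$, so that $2\gamma<s\le1$. Write $Q=P^\lambda$. By (13), the coordinates of $\lambda-\iota(\theta_T)$ are $o(\Delta)$ on $J_H(a)$ and $O(\Delta)$ on $J_H(b)$. Let $h$ be the projection of this vector on $\mathcal T_H$. With derivatives taken at $\iota(\theta_0)$, Taylor expansion gives

$$0<\mu_b(Q)-\mu_a(Q)=-\Delta+\partial_h\mu_b+o(\Delta),\qquad\mathrm{KL}(\hat P_b\|Q_b)=\tfrac12F(h)+o(\Delta^2).$$

If $v_H=0$, Lemma A.1 shows that no such $Q$ exists. Otherwise it gives $\Lambda_H\ge(\nu/(2v_H)-o(1))L$.

Next insert $N_a=T^s$, $N_b\ge T^{2\gamma}$ and (15) into (11). By monotonicity,

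$$\log(W_G/W_H)\ge\big(\tfrac12k_1s+k_2\gamma+\tfrac12k_3\gamma-o(1)\big)L.$$

So the left side of (16) is at most $T^{\psi(s)+o(1)}$, where

$$\psi(s)=s-2\gamma-\tfrac12k_1s-k_2\gamma-\tfrac12k_3\gamma-\frac\nu{2v_H}.$$

The function $\psi$ is affine. We have $\psi(2\gamma)\le-\nu/(2v_H)<0$, and $\psi(1)=\ell_H(\gamma)-\nu/(2v_H)<0$ by the choice of $\nu$. This proves (16).

*(iv) Arm $a$ satisfies (C2).* Pinsker's inequality gives $U_e\le\hat\mu_e+\sqrt{L/N_e}$ for every arm. Hence $U_e<\hat\mu_a$ for $e\ne a,b$. For arm $b$, the choice of $\nu$ gives

$$N_b\,\mathrm{kl}(\hat\mu_b,\hat\mu_a)\ge(1-o(1))\frac{\nu L}{2\sigma^2}>(1-\beta-\gamma)_+L\ge\zeta(N_b).$$

So $U_b<\hat\mu_a$ as well. It follows that $N_a(\max_eU_e-\hat\mu_a)\le\sqrt{TL}\le T^\beta L$.

Thus $a$ is cheap, which is the required contradiction. ∎

**Step 4: integration.** By Step 1,

$$R_T(G,\pi)\le o(L^2)+\sum_{(a,b)}\int_{\{a\text{ optimal}\}}f_{ab}\,\mathbb E_\theta[M_b]\,\pi\,d\theta.$$

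Fix a pair and use the coordinates of Appendix A.2. By (5) and the integrability of $\omega$, the set $\{0\le f\le T^{-1/2}\}$ has volume $O(T^{-1/2})$. On it, $f\,\mathbb E[M_b]\le\sqrt T$, so it contributes $O(1)$. By (8), the rest equals $L^2\int\Phi_T(u)\,du$, where

$$\Phi_T(u)=\frac1{|A(u)|}\int_0^{1/2}\mathbf 1\{\theta_T\in\Theta_G,\ a\text{ optimal at }\theta_T\}\,\frac{T^{-2\gamma}\,\mathbb E_{\theta_T}[M_b]}L\,\pi(\theta_T)\,d\gamma.$$

The integrand is bounded, by (10). In case (T1), it is eventually zero for each $\gamma>0$. In case (T2), Lemma A.5 and the reverse Fatou lemma give

$$\limsup_{T\to\infty}\Phi_T(u)\le\frac{\pi(\theta_0(u))}{|A(u)|}\int_0^{1/2}c_\beta(\theta_0(u),\gamma)\,d\gamma.$$

Finally, (10) and (5), applied to $O(L)$ dyadic ranges of $f$, give

$$\Phi_T(u)\le\frac CL\int_0^1\mathbf 1\{T^{-1/2}<f\le1\}\,\frac{dz}f\le C\,\omega(u).$$

Since $\omega$ is integrable, the reverse Fatou lemma also applies in $u$. Hence $\limsup R_T(G,\pi)/L^2\le\rho_\beta(G,\pi)$. Part (a) supplies the matching lower bound. ∎

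### A.5 Proof of Corollaries 3.2 and 3.3

For $0\le v\le\sigma^2$, $w=\sigma^2-v$ and $\kappa>0$, we have

$$2\int_0^{1/2}\max\big\{v(1-2\gamma),\ \sigma^2(1-(2+\kappa)\gamma)\big\}\,d\gamma=\frac12\Big(v+\frac{2w^2}{2w+\kappa\sigma^2}\Big)\le\frac12\Big(\sigma^2-\frac\kappa{\kappa+2}\,w\Big).\tag{17}$$

The equality holds because the second line minus the first is $w-(2w+\kappa\sigma^2)\gamma$. The inequality uses $w\le\sigma^2$.

*Proof of Corollary 3.2.* The graphs $H\succeq G$ are $G$ itself and the complete graphs. For nonempty $E$, we have $|J_G(E)|=d+|E|(d-1)$. For complete $H$, we have $|J_H(E)|=|E|(2d-1)$. So $k_1=0$, $k_2=d$ and $k_3=(K-2)d$. Also $v_G=v$ and $v_H=\sigma^2$. Apply (17) with $\kappa=k_2+k_3/2=Kd/2$. ∎

*Proof of Corollary 3.3.* Part (a) follows from $2v_G(1-2\gamma)\le c_\beta\le2\sigma^2(1-2\gamma)$.

For (b), put $\kappa=K/2$ if there is one context variable, and $\kappa=1$ otherwise. Then $q=\kappa/(\kappa+2)$. A graph $H$ with $k_2=0$ has $v_H\ell_H\le v_G(1-2\gamma)$, by Lemma A.1. A graph with $k_2\ge1$ has $\ell_H\le1-(2+\kappa)\gamma$. For one context variable this uses $k_3=(K-2)k_2$, which holds because $|J_H(E)|$ and $|J_G(E)|$ are affine in $|E|\ge1$.

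The first inequality now follows from (17) with $v=v_G$. For $\beta=\frac12$, the first entry of the maximum in (3) is $\frac12\sigma^2(1-2\gamma)$. So we apply (17) with $v=\max\{v_G,\sigma^2/2\}$, for which $w\ge(\sigma^2-v_G)/2$.

For (c), we use three published facts about DAGs with fixed finite domains.

1. Almost all parameters of a DAG are faithful to it (Meek, 1995). Hence, if the model of $G'$ is contained in that of $H'$, every $d$-separation of $H'$ holds in $G'$.
2. In that case, $G'$ can be transformed into $H'$, through DAGs, by edge additions and covered edge reversals (Chickering, 2002, Theorem 4).
3. Covered edge reversals preserve the number of parameters (Chickering, 1995).

Let $H\in\mathcal H$ with $H\succeq G$. If $k_1\ge2$, then $\ell_H\le0$, and $H$ does not affect (3).

Suppose $k_1\le1$. Apply the three facts to the subgraphs of $G$ and $H$ on $\mathbf V$. Their models are the possible distributions of arm $a$, and their parameter counts differ by $k_1$. Adding an edge $X\to X'$ adds at least $(|D(X)|-1)(|D(X')|-1)\ge2$ parameters. So no edge is added. Since the edges out of $\mathbf I$ agree, $G$ and $H$ have equally many edges.

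Now apply the three facts to $G$ and $H$ themselves, treating the context variables as independent random roots. Only reversals can occur, so $k_H(\mathcal A)=0$. By Lemma A.1, $k_1=k_2=k_3=0$ and $v_H=v_G$. Hence $c_1=2v_G(1-2\gamma)$, which gives $\rho_1=\rho_{\rm known}$. ∎
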